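\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bfseries Finding the Support:\\ The Entry Problem under Multi-Skew
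Brownian Motion with Unknown Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when to buy a share whose price is a geometric multi-skew Brownian
motion, if the buyer does not know the support and resistance levels and sees
the price only every $\delta$ units of time. The reward is the premium of an
optimal later sale, and the initial price is not a level. For one support of
strength $\beta$ and finitely many resistances, we give a rule that uses no
parameter of the model and, as $\delta\to0$, loses at most the fraction
$(\Phi/I(\beta)+o(1))\sqrt\delta\log(1/\delta)$ of the full-information
value, with $\Phi$ and $I$ explicit. On average over the position of the
support no rule has a smaller constant, even if it is told all other
parameters. We also obtain matching bounds for strengths that vanish with
$\delta$. Such a support becomes tradable, and detectable, at
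$\beta\asymp\delta^{1/4}\sqrt{\log(1/\delta)}$, and we find the attainable
fraction of the value at this scale. With up to $k$ supports of fixed
strengths, the fraction that can be guaranteed in the limit is exactly $1/k$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Maeda~\cite{Entry,M} models support and resistance by upward and downward
local-time pushes on a geometric Brownian motion $S$, and solves the exit and
entry problems
\begin{equation}
v(x)=\sup_\tau\E_x\bigl[e^{-r\tau}S_\tau\bigr],\qquad
u(x)=\sup_\tau\E_x\bigl[e^{-r\tau}W(S_\tau)\bigr],\qquad W(y):=v(y)-y,
\label{eq:problems}
\end{equation}
where nothing is received on $\{\tau=\infty\}$. If there is a single support
$L$, the optimal purchase takes place at the first visit to $L$. No parameter
other than $L$ enters this rule \cite[Rem.~4.5]{Entry}.

A chartist, however, is not told $L$. She has to read it from the same price
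path on which she trades, and her chart has a finite resolution $\delta$.
Among the many levels at which the price turns, almost all are accidents. If
she buys too early she buys at one of these, and if she waits for more
evidence the price may leave the true support. This paper determines how long
she should wait and what the wait costs.

We measure a buying time $\tau$, based on $S_0,S_\delta,S_{2\delta},\dots$,
by its \emph{regret}
\begin{equation}
\Reg(\tau):=1-\E_x\bigl[e^{-r\tau}W(S_\tau)\bigr]/u(x)\in[0,1].
\label{eq:regret}
\end{equation}
The answer is a quantity of local time. A support of strength $\beta$ can be
recognised once the local time at it reaches
\begin{equation}
\ell_*:=\frac{\sqrt\delta\,h_*}{I(\beta)},\qquad
h_*:=\max\Bigl\{\log\frac{\beta^2}{\delta},\ \frac12\log\frac1\delta\Bigr\},
\label{eq:lstar}
\end{equation}
and, to first order, it cannot be acted on safely any earlier. Here
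$I(\beta)\asymp\beta^2$ is the information rate \eqref{eq:I}.

\paragraph{Results.}
Throughout, the initial price is not a level and $\delta\to0$. In the first
four items there is one support and finitely many resistances.
\begin{enumerate}
\item \emph{The price of finding the support} (Theorem~\ref{thm:main}). Let
  the strength be bounded away from $1$; it may depend on $\delta$. An
  explicit rule, with one threshold tuned to $h_*$, has regret at most
  $(1+o(1))(1-e^{-\Phi\ell_*})$, where $\Phi$ is the constant
  \eqref{eq:Phi}. On average over $L$ in an interval, no rule does better to
  first order, even if it knows everything except $L$.
\item \emph{A parameter-free optimal rule} (Corollary~\ref{cor:fixed}). For a
  fixed strength the optimal regret is
  $(\Phi/I(\beta)+o(1))\sqrt\delta\log(1/\delta)$. It is attained without
  knowledge of the drift, the volatility, the discount rate, or the position
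  or strength of any level.
\item \emph{The round trip} (Corollary~\ref{cor:round}). The reward $W$
  presupposes an optimal sale. If the strength is fixed, there is no
  resistance and only $L$ is unknown, the same constant governs the round
  trip in which the sale is also decided from the data.
\item \emph{Weak supports} (Corollaries~\ref{cor:weak} and~\ref{cor:test}).
  The attainable fraction of $u$ passes from $0$ to $1$ on the scale
  $\beta\asymp\delta^{1/4}\sqrt{\log(1/\delta)}$, along an explicit curve. On
  this scale $\ell_*$ is also the sharp boundary for testing, with vanishing
  size, whether a support exists at all.
\item \emph{Several supports} (Theorem~\ref{thm:many}). With at most $k$
  supports of fixed strengths, the best fraction of $u$ that can be
  guaranteed in the limit is $1/k$. So for $k\ge2$ no rule has vanishing
  regret for every configuration.
\end{enumerate}

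\paragraph{Related literature.}
In the stopping problems of \cite{AS,Henderson,Entry,M} the levels are known.
Work on stopping with learning concerns, for example, an unknown drift or
state \cite{EW,GK}, or an unknown reward distribution \cite{RZZ}. Here the
unknown is the position of a singularity, and information about it arrives
only while the price is there.

On the statistical side, Lejay, Mordecki and Torres~\cite{LMT} test for skew
at a \emph{known} point from a discrete sample, and Lejay and
Mazzonetto~\cite{LM} establish the rate $\delta^{1/4}$ for the maximum
likelihood estimator of the skew parameter. We use the same likelihood. That
sums over a discretised path approximate local time is classical; see
Jacod~\cite{Jacod}. Lemma~\ref{lem:clock} is a form of this fact that holds
at stopping times and uniformly as $\beta\to0$. Brutsche and Rohde~\cite{BR}
estimate an unknown level at which the \emph{volatility} jumps, and Andersen,
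Todorov and Zhou~\cite{ATZ} detect price anomalies that are local in
\emph{time}. Neither treats a skew point.

The principle that a detection delay equals a threshold divided by an
information rate, and lower bounds by change of measure, come from sequential
analysis \cite{Lorden,LR,Lai}. Controlling false alarms by non-negative
supermartingales is also standard \cite{Robbins}, as is a logarithmic price
for scanning over positions \cite{ADH}. The ladder in Theorem~\ref{thm:many}
adapts the usual example showing that the prophet constant for $k$ dependent
rewards is $1/k$ \cite{HK}. We know of no earlier detection boundary,
detection delay or regret bound for a skew point at an unknown position.

\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model, splits the regret into two terms
and defines $I$. Section~\ref{sec:clock} compares sums along the sampled path
with local time. Section~\ref{sec:rule} constructs the rule, and
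Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:cor} treats
fixed and weak supports, Section~\ref{sec:many} treats several supports, and
Section~\ref{sec:disc} concludes.

\section{Setting}
\label{sec:setting}

\subsection{The process and the rules}

Let $Z\subset(0,\infty)$ be a finite set of levels with strengths
$\beta_z\in(-1,1)\setminus\{0\}$. A level is a \emph{support} if $\beta_z>0$
and a \emph{resistance} otherwise. The process $Y:=\sigma^{-1}\log S$ is the
unique strong solution \cite{LeGall} of
\begin{equation}
dY_t=m\,dt+dB_t+\sum_{z\in Z}\beta_z\,d\ell^z_t,\qquad
m:=\mu/\sigma-\sigma/2,
\label{eq:Y}
\end{equation}
where $\ell^z$ is the symmetric local time of $Y$ at $\sigma^{-1}\log z$.
Equivalently $dS=\mu S\,dt+\sigma S\,dB+\sum_z\sigma z\beta_z\,d\ell^z$. This
is the model of \cite{Entry}, whose local time at $z$ is $\sigma z\ell^z$. We
always assume
\[
\sigma>0,\qquad r>0,\qquad\mu<r,\qquad S_0=x\notin Z .
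\]
Let $\tau_z$ be the hitting time of $z$, and let $\psi_r,\varphi_r$ be the
increasing and decreasing positive $r$-harmonic functions. Then
$\E_y[e^{-r\tau_z}]$ equals $\psi_r(y)/\psi_r(z)$ for $y\le z$ and
$\varphi_r(y)/\varphi_r(z)$ for $y\ge z$. We take the following as input.

\begin{theorem}[full information {\cite[Thms.~3.1, 5.2]{M}},
{\cite[Thm.~3.3]{Entry}}]
\label{thm:known}
The set $\{W>0\}$ is a finite union of open intervals, called bands, with
compact closures in $(0,\infty)$. Each support lies in a band and each band
contains a support. The function $v$ is continuous, $r$-harmonic in the
bands, and $C^1$ at every end of a band that is not a level. It is optimal to
sell on leaving $\{W>0\}$. If there is a support, it is optimal to buy on
first hitting a certain non-empty set of supports.
\end{theorem}

A \emph{$\delta$-rule} is a time $\tau$ with values in
$\{0,\delta,2\delta,\dots\}\cup\{\infty\}$ such that, for each $n$, the event
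$\{\tau\le n\delta\}$ is determined by $S_0,\dots,S_{n\delta}$ and an
independent randomisation.

\begin{hypothesis}
\label{hyp}
One support $L$ is singled out. It ranges over a compact interval
$\J\subset(0,\infty)$ of positive length that contains neither $x$ nor
another level. Its strength $\beta\in(0,\bar\beta]$ may depend on $\delta$.
The bound $\bar\beta<1$ and all other parameters are fixed.
\end{hypothesis}

This is in force until the end of Section~\ref{sec:cor}. We write
$\ell:=\ell^L$, and $\pi$ for the law on $\J$ under which $\log L$ is
uniform. Positive constants $c,C$ do not depend on $\delta$, $L$ or $\beta$.
All estimates are for small $\delta$ and are uniform in $L\in\J$. A quantity
is \emph{negligible} if it is $O(\delta^p)$ for every $p$. Put
\[
\lambda:=\log(1/\delta),\qquad R:=\lambda^{2/3},
\]
so that $R=o(\lambda)$ while $e^{-cR^2}$ is negligible. Finally, $\zeta$ is
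an independent exponential time of rate $r$. It is not available to the
buyer, but in the proofs we treat it as known at time $0$.

\subsection{The regret with one support}

In this subsection $L$ is the only support. By Theorem~\ref{thm:known},
\begin{equation}
0\le W(y)\le u(y)=W(L)\,\E_y[e^{-r\tau_L}]\le W(L).
\label{eq:u}
\end{equation}
Put $q:=\E_x[e^{-r\tau_L}]=\PP(\tau_L<\zeta)$ and
\begin{equation}
\Phi:=\frac{\sigma L}{2}\Bigl[(1-\beta)\frac{\psi_r'(L^-)}{\psi_r(L)}
-(1+\beta)\frac{\varphi_r'(L^+)}{\varphi_r(L)}\Bigr].
\label{eq:Phi}
\end{equation}
Neither $q$ nor the two logarithmic derivatives depend on $\beta$, and
$c\le q,\Phi\le C$. Without resistances, $\Phi=\sqrt{m^2+2r}+\beta m$.

\begin{lemma}[delay and misplacement]
\label{lem:split}
For $l\ge0$ we have $\PP(\ell_\zeta>l)=qe^{-\Phi l}$, and for every
$\delta$-rule $\tau$,
\begin{equation}
\Reg(\tau)=\frac{\Phi}{q}\,\E[\ell_{\tau\wedge\zeta}]
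+\frac{\E[(u-W)(S_\tau);\,\tau<\zeta]}{qW(L)} .
\label{eq:split}
\end{equation}
\end{lemma}

\begin{proof}
The function $u$ is bounded and $r$-harmonic off $L$. The It\^o--Tanaka
formula shows that $e^{-rt}u(S_t)+\Phi W(L)\int_0^te^{-rs}d\ell_s$ is a local
martingale. Localising, and using bounded and monotone convergence, we get
\[
\E[u(S_\tau);\tau<\zeta]=qW(L)-\Phi W(L)\,\E[\ell_{\tau\wedge\zeta}],
\]
which is \eqref{eq:split}. Given $\tau_L<\zeta$, the variable $\ell_\zeta$ is
memoryless, by the strong Markov property at inverse local times. The case
$\tau=\infty$ shows that its conditional mean is $1/\Phi$.
\end{proof}

\begin{lemma}[shape of the premium]
\label{lem:shape}
\leavevmode
\begin{enumerate}
\item[(i)] $c\beta^2\le W(L)\le C\beta$.
\item[(ii)] $(u-W)(y)\le C\,W(L)\,|\log(y/L)|/\beta$ for all $y>0$.
\item[(iii)] For each compact $D\subset(0,\infty)$ and $d>0$ there is $c>0$
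  such that $(u-W)(y)\ge cW(L)$ whenever $y\in D$ and $|\log(y/L)|\ge d$.
\item[(iv)] If $\beta$ is small, then $W(y)=0$ for
  $|\log(y/L)|\ge C\sqrt\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_t:=(r-\mu)\int_0^te^{-rs}S_s\,ds+\sum_{z\ne L}\sigma z|\beta_z|
\int_0^te^{-rs}d\ell^z_s$. If $S$ stays in a compact set up to the stopping
time $\rho$, It\^o's formula gives
\begin{equation}
\E_y[e^{-r\rho}S_\rho]-y=\sigma L\beta\,\E_y[\ell_{\rho\wedge\zeta}]-\E_y[G_\rho].
\label{eq:gain}
\end{equation}
If also $\rho\le\tau_L$, then, since $v$ is $r$-excessive,
\begin{equation}
W(y)\ge\E_y[e^{-r\rho}W(S_\rho)]-\E_y[G_\rho],
\label{eq:dpp}
\end{equation}
with equality if $\rho$ does not exceed the optimal selling time $\rho^*$.

(i) The upper bound is \eqref{eq:gain} at $\rho^*$. Let $\rho_d$ be the first
time at which $|\log(S/L)|\ge d$. For small $d$ we have $\E_L\rho_d\le Cd^2$,
and Tanaka's formula for $e^{-rt}|Y_t-Y_0|$ gives
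$\E_L[\ell_{\rho_d\wedge\zeta}]\ge cd$. Hence $W(L)\ge c\beta d-Cd^2$. Take
$d=c_0\beta$ with $c_0$ small.

(ii) Keep this $d$ and put $s:=|\log(y/L)|$. For $s\ge d$ use \eqref{eq:u}.
For $s<d$, the time $\rho=\tau_L\wedge\rho_d$ is an exit time of a Brownian
motion with drift, so $\E_y\rho\le Csd$ and $\PP_y(\rho_d<\tau_L)\le Cs/d$.
Then \eqref{eq:dpp} gives $W(y)\ge W(L)(1-Cs/d)-Csd$, and
$sd\le CW(L)s/\beta$ by (i).

(iii) Equality in \eqref{eq:dpp} at $\rho^*\wedge\tau_L$, and the harmonicity
of $u$ off $L$, give
\[
(u-W)(y)=\E_y\bigl[e^{-r\rho^*}u(S_{\rho^*})\one_{\{\rho^*<\tau_L\}}
+G_{\rho^*\wedge\tau_L}\bigr].
\]
With probability at least $c$, $|\log(S_t/y)|\le d/2$ for all $t\le1$. On
that event the first term is at least $cW(L)$ if $\rho^*\le1$. Otherwise the
second is at least $c$, and $W(L)\le C$.

(iv) Suppose that the band contains a level-free interval of small
logarithmic length $d$ with one end at $L$. Apply \eqref{eq:dpp}, with
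equality, to the exit time of this interval from its logarithmic midpoint.
This gives $0\le W(L)-cd^2$, so $d\le C\sqrt\beta$ by (i).
\end{proof}

\subsection{Information per unit of local time}

Let $\gamma_t$ be the centred normal density of variance $t$, let
$\gamma:=\gamma_1$ and $\bar\gamma(y):=\int_y^\infty\gamma$. Driftless skew
Brownian motion with skew $\beta$ at $0$ has transition density \cite{Walsh}
\begin{equation}
p_t(y,y')=\gamma_t(y'-y)+\beta\sgn(y')\,\gamma_t(|y|+|y'|).
\label{eq:density}
\end{equation}
Thus $p_1(y,y')=\gamma(y'-y)(1+\beta\kappa(y,y'))$ with
$\kappa(y,y'):=\sgn(y')\,e^{-2(yy')^+}$, and
\begin{equation}
\int\gamma(y'-y)\kappa(y,y')\,dy'=0,\qquad
\int\gamma(y'-y)|\kappa(y,y')|\,dy'=2\bar\gamma(|y|).
\label{eq:kappa}
\end{equation}
Write $\langle f\rangle:=\int f(y)(1+\beta\sgn y)\,dy$ and
$j(t):=(1+t)\log(1+t)-t$, and define
\begin{equation}
I(\beta):=\iint(1+\beta\sgn y)\,\gamma(y'-y)\,j\bigl(\beta\kappa(y,y')\bigr)\,dy'\,dy .
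\label{eq:I}
\end{equation}
This is the relative entropy of a skew step with respect to a Gaussian step,
integrated against the invariant measure. Let $I_\times(\beta)$ be the part
of the integral that comes from the crossings $\{yy'<0\}$.

\begin{lemma}[crossings carry at least half of the information]
\label{lem:info}
We have
\[
I_\times(\beta)=\frac{(1-\beta^2)\log(1-\beta^2)+2\beta^2}{\sqrt{2\pi}},
\qquad I_\times(\beta)\le I(\beta)\le2I_\times(\beta).
\]
In particular $I(\beta)\asymp\beta^2$. As $\beta\to0$,
\[
I(\beta)/\beta^2\to I_0:=\frac1{\sqrt{2\pi}}
\Bigl(1+\frac{\log(1+\sqrt2)}{\sqrt2}\Bigr)\approx0.648 .
\]
\end{lemma}

\begin{proof}
Since $\iint_{s,t>0}\gamma(s+t)\,ds\,dt=1/\sqrt{2\pi}$, we have
$\sqrt{2\pi}\,I_\times=(1+\beta)j(-\beta)+(1-\beta)j(\beta)$, which is the
stated formula. The remainder is
\[
I-I_\times=\iint_{s,t>0}\gamma(s-t)
\bigl[(1+\beta)j(\beta e^{-2st})+(1-\beta)j(-\beta e^{-2st})\bigr]\,ds\,dt\ge0 .
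\]
As $j$ is convex with $j(0)=0$, and $\gamma(s-t)e^{-2st}=\gamma(s+t)$, this
is at most $[(1+\beta)j(\beta)+(1-\beta)j(-\beta)]/\sqrt{2\pi}$. That is at
most $I_\times$, because $j(\beta)\le j(-\beta)$. The limit follows from
$j(t)\sim t^2/2$ and
\[
\iint_{s,t>0}e^{-(s^2+6st+t^2)/2}\,ds\,dt
=\int_0^\infty\frac{dw}{1+6w+w^2}=\frac{\log(1+\sqrt2)}{\sqrt2}.\qedhere
\]
\end{proof}

\section{Sums along the sampled path}
\label{sec:clock}

We work in \emph{step units}, $\xi_t:=Y_{\delta t}/\sqrt\delta$ and
$\Lambda_t:=\ell_{\delta t}/\sqrt\delta$, with filtration $(\F_t)$. Then
$\xi$ solves \eqref{eq:Y} with drift $m\sqrt\delta$, its levels are at least
$c/\sqrt\delta$ apart, and it is observed at integer times. In this section
and the next we shift the origin so that $L$ corresponds to $0$. Other
supports are allowed. The two lemmas below are uniform in the starting point.

\begin{lemma}[one step]
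\label{lem:step}
\leavevmode
\begin{enumerate}
\item[(i)] $\PP(\sup_{t\le1}|\xi_t-\xi_0|>s)\le Ce^{-cs^2}$ for $s>0$, and
  $\E[\Lambda_1^2]\le Ce^{-c\xi_0^2}$.
\item[(ii)] In total variation, the law of $(\xi_t)_{t\le1}$ changes by at
  most $|m|\sqrt\delta$ if the drift is deleted. It changes by a negligible
  amount if levels at distance at least $R$ from $\xi_0$ are deleted.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the increasing piecewise linear map, vanishing at $0$ and with slope $1$
far to the left, whose slope is multiplied by $(1-\beta_z)/(1+\beta_z)$ at
each level. Its slopes lie in $[c,C]$, and it turns $\xi$ into an It\^o
process with bounded coefficients. This gives the tail bound. Tanaka's
formula for that process bounds all moments of $\Lambda_1$. Since
$\Lambda_1=0$ unless $\xi$ reaches $0$, the Cauchy--Schwarz inequality
completes (i). The first claim in (ii) follows from Girsanov's theorem and
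Pinsker's inequality. For the second, the two solutions agree until a deleted
level is reached, and (i) applies.
\end{proof}

Put $\varepsilon(y):=\beta^2\lambda^{-2}\one_{\{|y|\le\lambda\}}+\delta$.

\begin{lemma}[the local-time clock]
\label{lem:clock}
Fix $K\ge1$ and $\eta>0$. Let $f$ satisfy $|f(y)|\le K\beta^2e^{-|y|}$, and
let $D_n$ be $\F_{n+1}$-measurable with
\[
\bigl|\E[D_n\mid\F_n]-f(\xi_n)\bigr|\le K\varepsilon(\xi_n),\qquad
\E[D_n^2\mid\F_n]\le K\bigl(\beta^2e^{-|\xi_n|}+\varepsilon(\xi_n)\bigr).
\]
Then, for $\delta\le\delta_0(K,\eta)$ and every integer-valued stopping time
$\nu$ with $\E\nu\le K/\delta$,
\[
\E\max_{n\le\nu}\Bigl|\sum_{i<n}D_i-\langle f\rangle\Lambda_n\Bigr|
\le\eta\beta^2\,\E\Lambda_\nu+C_{K,\eta}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: counting visits.} Let $\Lambda^i$ be the symmetric local time
of $\xi$ at the integer $i$, where $|i|\le\lambda^2$. For $i>0$ let $\chi$
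have derivative $e^{-2m\sqrt\delta y}$ on $(0,i)$ and $0$ elsewhere. By the
It\^o--Tanaka formula,
\[
\E[\chi(\xi_\nu)-\chi(\xi_0)]
=\tfrac12(1+\beta)\,\E\Lambda_\nu-\tfrac12e^{-2m\sqrt\delta i}\,\E\Lambda^i_\nu .
\]
With the mirror argument for $i<0$, we get
$\E\Lambda_\nu^i\le C(\E\Lambda_\nu+|i|)$.

On $\{|\xi_n-i|\le1\}$ we have $\E[\Lambda^i_{n+1}-\Lambda^i_n\mid\F_n]\ge c$.
This holds for skew Brownian motion because
$p_t(y,y')\ge(1-\bar\beta)\gamma_t(y'-y)$. It passes to $\xi$ by
Lemma~\ref{lem:step}(ii), since second moments of local times over one step
are bounded. Therefore
$\E\sum_{n<\nu}\one_{\{|\xi_n-i|\le1\}}\le C(\E\Lambda_\nu+|i|)$. Summing
over $i$ gives, for fixed $s\ge1$ and small $\delta$,
\begin{equation}
\E\sum_{n<\nu}e^{-|\xi_n|/s}\le Cs(\E\Lambda_\nu+s),\qquad
\E\sum_{n<\nu}\varepsilon(\xi_n)\le C\lambda^{-1}\beta^2\,\E\Lambda_\nu+C .
\label{eq:visits}
\end{equation}
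In the first sum, the terms with $|\xi_n|>\lambda^2$ contribute at most
$e^{-\lambda^2/s}K/\delta$.

\emph{Step 2: centring.} For skew Brownian motion started at $y$, the mean of
$\Lambda_1$ is $w(y):=\int_0^1\gamma_t(y)\,dt$, and $\langle w\rangle=1$. By
Lemma~\ref{lem:step}, $\E[\Lambda_{n+1}-\Lambda_n\mid\F_n]-w(\xi_n)$ is
$O(\delta^{1/4})$ if $|\xi_n|\le\lambda$ and $O(\delta)$ otherwise. Replace
$D_n$ by $D_n-\langle f\rangle(\Lambda_{n+1}-\Lambda_n)$ and $f$ by
$f-\langle f\rangle w$. The assumptions persist with a larger $K$, so we may
suppose that $\langle f\rangle=0$.

\emph{Step 3: an approximate Poisson equation.} Let $P_t$ be the semigroup
with density \eqref{eq:density}. The function
$y'\mapsto p_t(y,y')/(1+\beta\sgn y')$ is continuous at $0$, and its
derivative is at most $Ct^{-1}e^{(|y'|-|y|)/\sqrt t}$ in absolute value.
Since $\langle f\rangle=0$, we may subtract its value at $0$ when computing
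$P_tf(y)$. For an integer $M\ge4$ this gives
\begin{equation}
|P_Mf(y)|\le C\beta^2M^{-1}e^{-|y|/\sqrt M},
\label{eq:PM}
\end{equation}
with $C$ independent of $M$. The function $U:=\sum_{i<M}P_if$ satisfies
$f+P_1U=U+P_Mf$ and $|U(y)|\le C_M\beta^2e^{-|y|}$. Moreover
\[
\bigl|\E[U(\xi_{n+1})\mid\F_n]-P_1U(\xi_n)\bigr|\le C_M\,\varepsilon(\xi_n),
\]
by Lemma~\ref{lem:step}(ii) if $|\xi_n|\le\lambda$, and by
Lemma~\ref{lem:step}(i) otherwise.

\emph{Step 4: summation.} Let $N$ be the martingale, started at $0$, whose
increments are the variables $D_n+U(\xi_{n+1})$ minus their conditional
means. By Step~3,
\[
\Bigl|\sum_{i<n}D_i\Bigr|\le|N_n|+2\sup|U|
+\sum_{i<n}\bigl(|P_Mf(\xi_i)|+C_M\,\varepsilon(\xi_i)\bigr).
\]
By \eqref{eq:visits}, $\E N_\nu^2\le C_M(\beta^2\E\Lambda_\nu+1)$. Doob's
inequality, \eqref{eq:visits} and \eqref{eq:PM} now bound the expected
maximum by
\[
C_M\bigl(\beta^2\E\Lambda_\nu+1\bigr)^{1/2}
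+\bigl(CM^{-1/2}+C_M\lambda^{-1}\bigr)\beta^2\E\Lambda_\nu+C_M .
\]
Choose $M$ large, then $\delta$ small, and apply Young's inequality to the
square root.
\end{proof}

\section{The confirmation rule}
\label{sec:rule}

The rule has one tuning parameter $h>0$. It uses the first
$n_0:=\lceil\delta^{-3/4}\rceil$ returns only to compute
\[
\hat\sigma^2:=\frac1{n_0\delta}\sum_{n<n_0}
\bigl(\log S_{(n+1)\delta}-\log S_{n\delta}\bigr)^2 .
\]
A \emph{candidate} is a pair $(\hat z,b)$, a position and a strength, with
\[
\log(\hat z/x)\in(\sqrt\delta/\lambda)\mathbb Z\cap[-\lambda,\lambda],\qquad
b\in\{e^{-i/\lambda}:\ i=1,\dots,\lfloor\lambda^2\rfloor\}.
\]
For such a pair put $y_n:=\log(S_{n\delta}/\hat z)/(\hat\sigma\sqrt\delta)$
and
\begin{align*}
H(y,y')&:=\log\bigl(1+b\kappa(y,y')\bigr),\\
H^\times(y,y')&:=\one_{\{yy'<0\}}\log(1-b\sgn y)+b\sgn(y)\,\bar\gamma(|y|).
\end{align*}
Its \emph{likelihood score} is
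\[
A_n:=\sum_{i=n_0}^{n-1}\one_{\{|y_i|\le R\}}
\bigl(H(y_i,y_{i+1})-b\,\delta^{3/10}\bigr),
\]
and its \emph{crossing score} $A^\times_n$ is defined in the same way from
$H^\times$. With $h':=h+8\log\lambda$, the candidate is \emph{confirmed} at
the first step $n$ at which
\begin{equation}
A_n\ge h'\qquad\text{and}\qquad A_n^\times\ge h'/2 .
\label{eq:confirm}
\end{equation}
The $\delta$-rule $\hat\tau_h$ buys as soon as some candidate is confirmed.

For the analysis, say that a candidate is \emph{near} a level if their
distance in step units is at most $3R$. Call it \emph{false} if it is near no
support.

\begin{proposition}[reading the chart]
\label{prop:read}
\leavevmode
\begin{enumerate}
\item[(i)] The probability that a false candidate is ever confirmed is at
  most $C(\delta^{-1/2}e^{-h}+e^{-h/2})$ plus a negligible term. The same
  holds in the model with $L$ deleted.
\item[(ii)] Let $\beta\ge\delta^{1/4}$ and $h/h_*\to1$, and let $\tau'$ be
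  the first time at which a candidate near $L$ is confirmed. Then
  \[
  \E\bigl[(\ell_{\tau'\wedge\zeta}-\ell_*)^+\bigr]=o(\ell_*).
  \]
  Outside an event of negligible probability,
  $|\log(S_{\tau'}/L)|\le CR\sqrt\delta$ on $\{\tau'<\zeta\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the volatility.} Until it reaches a level, $Y$ is a Brownian
motion with drift. Since $x\notin Z$, $n_0\delta\sim\delta^{1/4}$ and
$n_0\delta^{2/3}\ge\delta^{-1/12}$, Gaussian and chi-square tail bounds show
the following. Outside an event of negligible probability, no level is
reached in the first $n_0$ steps and $\vartheta:=\sigma/\hat\sigma$ satisfies
$|\vartheta-1|\le\delta^{1/3}$. The exceptional event contributes negligibly
to (ii) as well, since $\E\ell_\zeta^2\le C$. We condition on $\F_{n_0}$ off
this event.

A candidate at position $a$ in step units has $y_n=\vartheta(\xi_n-a)$.
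Multiplying the arguments of $\kappa$ or of $\bar\gamma(|\cdot|)$ by
$\vartheta$ changes these functions by $O(\delta^{1/3})$ uniformly, and it
changes no sign. Call step $n$ \emph{active} if $|y_n|\le R$; then
$|\xi_n-a|\le2R$.

\emph{Step 2: candidates near no level.} At an active step, $\xi_n$ is at
distance at least $R$ from every level. By Lemma~\ref{lem:step}(ii) and
\eqref{eq:kappa},
\[
\E\bigl[e^{A_{n+1}-A_n}\mid\F_n\bigr]\le(1+Cb\delta^{1/3})\,e^{-b\delta^{3/10}}\le1 .
\]
So $e^{A}$ is a non-negative supermartingale, and $A$ reaches $h'$ with
probability at most $e^{-h'}$. There are at most $3\lambda^4\delta^{-1/2}$
candidates.

\emph{Step 3: candidates near a resistance.} By \eqref{eq:density}, a
negative skew removes mass above the skew point and adds mass below it. Its
step is therefore stochastically smaller than a Gaussian step. The function
$y'\mapsto-\sgn(y)\one_{\{yy'<0\}}$ is non-decreasing. Hence, at an active
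step, Lemma~\ref{lem:step}(ii) gives
\[
-\sgn(y_n)\,\PP(y_ny_{n+1}<0\mid\F_n)\le-\sgn(y_n)\,\bar\gamma(|y_n|)+C\delta^{1/3}.
\]
Now $e^{H^\times(y,y')}=(1-b\sgn(y)\one_{\{yy'<0\}})\,e^{b\sgn(y)\bar\gamma(|y|)}$
and $1+t\le e^t$. It follows that $e^{A^\times}$ is a supermartingale, and
$A^\times$ reaches $h'/2$ with probability at most $\lambda^{-4}e^{-h/2}$. At
most $C\lambda^4$ candidates are near a resistance. With Step~2 this proves
(i).

\emph{Step 4: a candidate close to the truth.} There is a candidate with
$|a|\le C/\lambda$ and $\beta e^{-1/\lambda}\le b\le\beta$. For it, put
\[
f(y):=\int p_1(y,y')\,H(y-a,y'-a)\,dy' .
\]
Write $H=bH_1+H_2$ with $H_1:=\kappa$. Then $H_1(y,\cdot)$ has mean zero
under a Gaussian step from $y$, and $|H_2|\le C\beta^2|\kappa|$. Consequently
\begin{equation}
f(y)=\int\gamma(y'-y)\bigl[\beta\kappa(y,y')H(y-a,y'-a)+H_2(y-a,y'-a)\bigr]\,dy' .
\label{eq:f}
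\end{equation}
The same holds for $H^\times$ and the corresponding function $f^\times$, with
$H_1:=\sgn(y)(\bar\gamma(|y|)-\one_{\{yy'<0\}})$. By \eqref{eq:kappa}, $|f|$
and $|f^\times|$ are at most $C\beta^2\bar\gamma(|y-a|)$.

At $a=0$, $b=\beta$ we would have $f(y)=\int\gamma(y'-y)j(\beta\kappa)\,dy'$
and $f^\times(y)=\bar\gamma(|y|)\,j(-\beta\sgn y)$. The integrand in
\eqref{eq:f} differs from its value at $(0,\beta)$ by $o(\beta^2)$ for almost
every $(y,y')$. After division by $\beta^2$ it has an integrable bound on
$\mathbb R^2$, uniformly for $|a|\le1$. By dominated convergence,
\begin{equation}
\langle f\rangle=(1+o(1))\,I(\beta),\qquad
\langle f^\times\rangle=(1+o(1))\,I_\times(\beta).
\label{eq:rates}
\end{equation}

The increments of the two scores satisfy the assumptions of
Lemma~\ref{lem:clock}, started at step $n_0$, with these functions. Indeed,
at an active step the drift, the other levels, the factor $\vartheta$ and the
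penalty change the conditional mean by $O(\beta\delta^{3/10})$. This is
$O(\beta^2\lambda^{-2})$ because $\beta\ge\delta^{1/4}$. The conditional
second moment is at most $C\beta^2(\bar\gamma(|\xi_n-a|)+\delta^{3/10})$. At
an inactive step the increment is zero, and $f(\xi_n)$ and $f^\times(\xi_n)$
are negligible.

\emph{Step 5: the delay.} Let $\nu$ be the smaller of the step at which this
candidate is confirmed and $n_0\vee\lceil\zeta/\delta\rceil$. Then
$\ell_{\tau'\wedge\zeta}\le\sqrt\delta\,\Lambda_\nu$. The increments of the
scores are at most $2$, so $\min(A_\nu,2A^\times_\nu)\le h'+4$. Let
$\mathcal E$ be the sum of the two maximal errors in Lemma~\ref{lem:clock}.
By \eqref{eq:rates} and the inequality $2I_\times\ge I$ of
Lemma~\ref{lem:info},
\[
(1-o(1))\,I(\beta)\,\Lambda_\nu\le h'+4+2\mathcal E,\qquad
\E\mathcal E\le2\eta\beta^2\,\E\Lambda_\nu+C_\eta .
\]
Here $\E\Lambda_\nu\le C\,\E\nu<\infty$. Taking $\eta$ small gives
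$\beta^2\E\Lambda_\nu\le C\lambda$, and since $\eta$ is arbitrary,
$\E\mathcal E=o(\lambda)$. As $h'\sim h_*\asymp\lambda$, the first claim of
(ii) follows.

Finally, the step leading to a confirmation is active. By
Lemma~\ref{lem:step}(i), the probability that some step before $\zeta$ has
size greater than $R$ is negligible. Off that event,
$|\xi_{\tau'/\delta}|\le6R$ on $\{\tau'<\zeta\}$.
\end{proof}

\begin{remark}[why two scores]
The likelihood score gathers evidence at the full rate $I$, but Step~2 does
not apply to it near a resistance. The crossing score is safe there, though
slower. There are about $\delta^{-1/2}$ candidates in all, and only a power
of $\lambda$ near the resistances, so the crossing score needs only half the
threshold. By Lemma~\ref{lem:info} it runs at least half as fast. This is why
unknown resistances cost nothing to first order.
\end{remark}

\section{The price of finding the support}
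\label{sec:main}

In this section and the next, $L$ is the only support. Write $\PP_L$ for the
law of the model and $\PP_\emptyset$ for the law with $L$ deleted. Let $\Q_L$
and $\Q_\emptyset$ be the corresponding laws with $m=0$. On a fixed time
interval $[0,T]$ the Girsanov densities and their reciprocals have bounded
moments of every order. Hence, for events $E$ determined by time $T$ and
$0<\eta<1$,
\begin{equation}
\PP_L(E)\le C\,\Q_L(E)^{1/2},\qquad
\Q_\emptyset(E)\le C_\eta\,\PP_\emptyset(E)^{1-\eta}.
\label{eq:holder}
\end{equation}

The next lemma limits what any rule can do before the local time reaches
$\ell_*$.

\begin{lemma}[an unconfirmed support is hidden]
\label{lem:hidden}
Fix $T>0$, $K\ge1$, $0<\theta<\theta'<1$ and an interval $\J'\subset\J$. Let
$\tau$ be a $\delta$-rule and $E\subset\{\tau\le T\}$ an event determined by
the data up to $\tau$, neither depending on $L$. Then
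\[
\int_{\J'}\Q_L\bigl(E,\ \ell_\tau\le\theta\ell_*\bigr)\,\pi(dL)
\le\frac{2\pi(\J')}{K}
+K\bigl(\pi(\J')+\lambda\sqrt\delta\,e^{\theta'h_*}\bigr)\Q_\emptyset(E)+o(1).
\]
\end{lemma}

\begin{proof}
Use step units with a fixed origin, and identify $L$ with its position $a$.

\emph{Step 1: an exact likelihood.} Let $\tilde\Q_\emptyset$ be the law of
the Markov chain that takes a standard Gaussian step from points within $R$
of $\J$, and a $\Q_\emptyset$-step from all other points. By
\eqref{eq:kappa},
\[
M^a_n:=\prod_{i<n}\Bigl(1+\beta\,\kappa(\xi_i-a,\xi_{i+1}-a)\one_{\{|\xi_i-a|\le R\}}\Bigr)
\]
is a positive $\tilde\Q_\emptyset$-martingale. Let $\tilde\Q_a$ be the law
with this density process. By Lemma~\ref{lem:step}(ii), the one-step kernels
of $\tilde\Q_a$ and $\Q_L$ differ negligibly in total variation, uniformly in
the state. The same is then true of the laws of the first $T/\delta$
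observations, and likewise for $\tilde\Q_\emptyset$ and $\Q_\emptyset$.

\emph{Step 2: the likelihood of the true position.} Under $\Q_L$, apply
Lemma~\ref{lem:clock} to the increments of $\log M^a$. With the origin at
$a$, the function is $f(y)=\int\gamma(y'-y)j(\beta\kappa(y,y'))\,dy'$, so
$\langle f\rangle=I(\beta)$. As there is no drift, the errors in the
conditional moments are negligible, however small $\beta$ is. Let $\nu$ be
the smaller of $\lfloor T/\delta\rfloor$ and the first $n$ with
$\Lambda_n>\theta h_*/I(\beta)$. The strong Markov property at the time when
$\Lambda$ reaches this value, with Lemma~\ref{lem:step}(i), gives
$\E\Lambda_\nu\le\theta h_*/I(\beta)+C$. So the maximal error up to $\nu$ has
mean $o(h_*)$, and
\begin{equation}
\Q_L\bigl(\tau\le T,\ \ell_\tau\le\theta\ell_*,\
M^a_{\tau/\delta}>e^{\theta'h_*}\bigr)=o(1).
\label{eq:true}
\end{equation}

\emph{Step 3: the mixture.} Split $\bar M_n:=\int_{\J'}M^{a'}_n\,\pi(da')$
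into the parts with $|a'-a|>2R$ and $|a'-a|\le2R$. If $|a'-a|>2R$, then
$M^{a'}$ moves only at steps that are Gaussian under $\tilde\Q_a$. So the
first part is a $\tilde\Q_a$-martingale, with initial value at most
$\pi(\J')$. The second part divided by $M^a$ is a mixture of likelihood
ratios with respect to $\tilde\Q_a$. It is therefore also a
$\tilde\Q_a$-martingale, with initial value at most
$CR\sqrt\delta\le\lambda\sqrt\delta$. By the maximal inequality, with
$\tilde\Q_a$-probability at least $1-2/K$,
\[
\bar M_n\le K\pi(\J')+K\lambda\sqrt\delta\,M^a_n\qquad\text{for all }n .
\]
Put $s:=K(\pi(\J')+\lambda\sqrt\delta\,e^{\theta'h_*})$. With Step~1 and
\eqref{eq:true} we obtain
\[
\Q_L(E,\ \ell_\tau\le\theta\ell_*)\le2/K+\tilde\Q_a(E,\ \bar M_{\tau/\delta}\le s)+o(1).
\]
The $\pi$-integral over $\J'$ of the middle term is the
$\tilde\Q_\emptyset$-expectation of $\bar M_{\tau/\delta}$ on
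$E\cap\{\bar M_{\tau/\delta}\le s\}$. This is at most
$s\,\tilde\Q_\emptyset(E)=s\,\Q_\emptyset(E)+o(1)$, since $s$ grows at most
polynomially in $1/\delta$.
\end{proof}

\begin{theorem}[the price of finding the support]
\label{thm:main}
Assume Hypothesis~\ref{hyp}, with $L$ the only support, and let
$\delta\to0$.
\begin{enumerate}
\item[(a)] If $h\ge h_*$ and $h/h_*\to1$, then, uniformly in $L\in\J$,
  \[
  \Reg(\hat\tau_h)\le(1+o(1))\bigl(1-e^{-\Phi\ell_*}\bigr).
  \]
\item[(b)] For each $\delta$ let $\tau$ be a $\delta$-rule, which may depend
  on $\J$ and on every parameter except $L$. Then
  \[
  \int_\J\Reg(\tau)\,\pi(dL)\ge(1-o(1))\int_\J\bigl(1-e^{-\Phi\ell_*}\bigr)\,\pi(dL).
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\lambda/2\le h_*\le\lambda$ and
$\ell_*\asymp\lambda\sqrt\delta/\beta^2$. It suffices to show that every
sequence $\delta\to0$ has a subsequence along which the claim holds.

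(a) If $\ell_*\to\infty$ the claim follows from $\Reg\le1$. So let $\ell_*$
be bounded. Then eventually $\beta\ge\delta^{1/4}$ and
$e^{-h}\le\delta/\beta^2$. Since $\hat\tau_h\le\tau'$,
\[
\ell_{\hat\tau_h\wedge\zeta}\le\ell_\zeta\wedge\ell_*+(\ell_{\tau'\wedge\zeta}-\ell_*)^+ .
\]
By Lemma~\ref{lem:split} and Proposition~\ref{prop:read}(ii), the first term
of \eqref{eq:split} is at most $1-e^{-\Phi\ell_*}+o(\ell_*)$. By
Proposition~\ref{prop:read}(i), $\hat\tau_h=\tau'$ except with probability
$O(\sqrt\delta/\beta^2)$. By \eqref{eq:u} and Lemma~\ref{lem:shape}(ii), the
second term of \eqref{eq:split} is therefore at most
\[
C\sqrt\delta/\beta^2+CR\sqrt\delta/\beta=o(\ell_*).
\]
As $1-e^{-\Phi\ell_*}\ge c\ell_*$, this proves (a).

(b) Fix $0<\theta<\theta'<1$ and $T>0$. There are two cases.

\emph{Case 1: $\ell_*\to0$.} Here $e^{h_*}=\beta^2/\delta$, so
$\sqrt\delta\,e^{h_*}\ell_*\le C\lambda$. We may assume that
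$\int\Reg(\tau)\,d\pi\le C\ell_*$, since otherwise there is nothing to prove.
Suppose that $\J=[L_0,L_1]$ lies below $x$; the other case is symmetric. Fix
$L'\in(L_0,L_1)$ and $L''>x$. Let $\rho$ be the exit time from $(L',L'')$,
and put
\[
E:=\{\tau\le T,\ S_{n\delta}\in[L',L'']\text{ for all }n\delta\le\tau\}.
\]

We first show that $E$ is rare without a support. Let $L\le(L_0+L')/2$. The
laws $\PP_L$ and $\PP_\emptyset$ agree up to $\tau_L$, and
$\PP_\emptyset(E,\tau_L\le\tau)$ is negligible by Lemma~\ref{lem:step}(i). So
$\PP_L(E)\ge\PP_\emptyset(E)$ up to a negligible term. By \eqref{eq:split}
and Lemma~\ref{lem:shape}(iii), $\Reg(\tau)\ge c\,\PP_L(E)$. Integrating over
these $L$ gives $\PP_\emptyset(E)\le C\ell_*$. Hence, by \eqref{eq:holder},
\[
\bigl(1+\lambda\sqrt\delta\,e^{\theta'h_*}\bigr)\Q_\emptyset(E)
\le C_\eta\bigl(\ell_*^{1-\eta}+\lambda^2e^{-(1-\theta')h_*}\ell_*^{-\eta}\bigr).
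\]
This tends to $0$ for $\eta<1-\theta'$, because $h_*\ge\lambda/2$ and
$\ell_*\ge c\sqrt\delta$. Apply Lemma~\ref{lem:hidden} with $\J'=\J$, let
$K\to\infty$, and use \eqref{eq:holder} and Jensen's inequality. We get
\begin{equation}
\int_\J\PP_L(E,\ \ell_\tau\le\theta\ell_*)\,\pi(dL)\to0 .
\label{eq:early}
\end{equation}

Let $t_*$ be the time at which $\ell$ reaches $\theta\ell_*$. On
$\{t_*<T\wedge\rho\wedge\zeta\}$, either
$\ell_{\tau\wedge\zeta}\ge\theta\ell_*$ or the event in \eqref{eq:early}
occurs. Started at $L$, $\E[e^{-rt_*}]=e^{-\Phi\theta\ell_*}\to1$. So for
$L>L'$ the strong Markov property gives
\[
\PP_L(t_*<T\wedge\rho\wedge\zeta)\to
q':=\PP_\emptyset(\tau_L<T\wedge\rho\wedge\zeta),
\]
while $q'=0$ for $L\le L'$. The first term of \eqref{eq:split} now yields
\[
\int_\J\Reg(\tau)\,d\pi\ge\theta\ell_*\Bigl(\int_\J\Phi\,\frac{q'}{q}\,d\pi-o(1)\Bigr).
\]
The ratio $q'/q\le1$ does not depend on $\delta$. For $L>L_0$ it tends to $1$
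as $T,L''\to\infty$ and $L'\downarrow L_0$. Let also $\theta\uparrow1$, and
use $\Phi\ell_*\ge1-e^{-\Phi\ell_*}$.

\emph{Case 2: $\ell_*\ge c$.} Now $\beta^2\le C\lambda\sqrt\delta$, so
$\beta\to0$ and $\lambda\sqrt\delta\,e^{\theta'h_*}\to0$. Divide $\J$ into
$N$ intervals $\J_i$ of equal logarithmic length $d$. Let $E_i$ be the event
that $\tau\le T$ and $S_\tau$ is within logarithmic distance $d$ of $\J_i$.
Then $\sum_i\Q_\emptyset(E_i)\le4$. By Lemma~\ref{lem:shape}(iv), for small
$\delta$ and $L\in\J_i$ we have $\{\tau\le T,\,W(S_\tau)>0\}\subset E_i$.
Summing Lemma~\ref{lem:hidden} over $i$ gives
\[
\int_\J\Q_L\bigl(\tau\le T,\ W(S_\tau)>0,\ \ell_\tau\le\theta\ell_*\bigr)\,\pi(dL)
\le\frac2K+\frac{4K}{N}+o(1).
\]
Since $K$ and $N$ are arbitrary, the left side tends to $0$. By
\eqref{eq:holder} the same holds with $\PP_L$. On the other hand, by
\eqref{eq:u},
\begin{align*}
q\bigl(1-\Reg(\tau)\bigr)&\le\PP_L\bigl(\tau<\zeta,\ W(S_\tau)>0\bigr)\\
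&\le\PP_L(\ell_\zeta>\theta\ell_*)+e^{-rT}
+\PP_L\bigl(\tau\le T,\ W(S_\tau)>0,\ \ell_\tau\le\theta\ell_*\bigr).
\end{align*}
So $\int(1-\Reg(\tau))\,d\pi\le\int e^{-\theta\Phi\ell_*}d\pi+Ce^{-rT}+o(1)$.
Let $T\to\infty$ and $\theta\uparrow1$, noting that
$\sup_{s\ge0}(e^{-\theta s}-e^{-s})\to0$ and $1-e^{-\Phi\ell_*}\ge c$.
\end{proof}

\section{Fixed and weak supports}
\label{sec:cor}

\begin{corollary}[a parameter-free optimal rule]
\label{cor:fixed}
In the setting of Theorem~\ref{thm:main} let $\beta$ be fixed. The rule
$\hat\tau_\lambda$, which uses only $\delta$ and the observed prices,
satisfies
\[
\limsup_{\delta\to0}\frac{\Reg(\hat\tau_\lambda)}{\sqrt\delta\log(1/\delta)}
\le\frac{\Phi}{I(\beta)}
\]
for every $L\in\J$. All $\delta$-rules $\tau$ that do not depend on $L$
satisfy
\[
\liminf_{\delta\to0}\int_\J\frac{\Reg(\tau)}{\sqrt\delta\log(1/\delta)}\,d\pi
\ge\int_\J\frac{\Phi}{I(\beta)}\,d\pi .
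\]
\end{corollary}

\begin{proof}
Here $h_*\le\lambda$, $h_*\sim\lambda$ and $\ell_*\to0$.
\end{proof}

\begin{remark}[where the loss comes from]
A buyer who knows $L$ and $\sigma$ can buy at the first observation within
$R$ step units of $L$. Up to a negligible probability she has then
accumulated no local time, so by \eqref{eq:split} and
Lemma~\ref{lem:shape}(ii) her regret is $O(R\sqrt\delta)$. The leading term
in Corollary~\ref{cor:fixed} is thus due entirely to not knowing $L$. Half of
the threshold $\log(1/\delta)$ pays for scanning about $\delta^{-1/2}$
positions. The other half brings the probability of a wrong purchase down to
order $\sqrt\delta$.
\end{remark}

Without resistances, scale invariance shows that the band is $(c_-L,c_+L)$,
where $c_-<1<c_+$ depend only on $\mu,\sigma,r,\beta$. The purchase price can
then stand in for $L$ in the selling rule.

\begin{corollary}[the round trip]
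\label{cor:round}
Let $L\in\J$ be the only level, and let $\mu,\sigma,r,\beta$ and $\J$ be
fixed and known. For $\delta$-rules $\tau\le\rho$ put
\[
\Reg(\tau,\rho):=1-\E\bigl[e^{-r\rho}S_\rho-e^{-r\tau}S_\tau\bigr]/u(x).
\]
The infimum of $\int_\J\Reg(\tau,\rho)\,d\pi$ over pairs that do not depend
on $L$ is
\[
(1+o(1))\,\frac{\sqrt{m^2+2r}+\beta m}{I(\beta)}\,\sqrt\delta\log(1/\delta).
\]
It is attained to this order as follows. Buy at $\tau=\hat\tau_\lambda$. If
$S_\tau$ lies outside a fixed compact neighbourhood of $\J$ in $(0,\infty)$,
sell at once. Otherwise sell at the first observation outside
$(c_-S_\tau,c_+S_\tau)$.
\end{corollary}

\begin{proof}
By the definition of $v$, $\Reg(\tau,\rho)\ge\Reg(\tau)$, which gives the
lower bound. For the stated pair, restart time at $\tau$ with $S_\tau=y$.
It\^o's formula for $v$ shows that the further loss from selling at $\rho$ is
\[
v(y)-\E_y[e^{-r\rho}S_\rho]=\E_y[e^{-r\rho}W(S_\rho)]
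+(r-\mu)\,\E_y\!\int_0^\rho e^{-rt}S_t\one_{\{W(S_t)=0\}}\,dt .
\]
The left side is bounded, by $v(y)$ on the compact neighbourhood and by
$W(L)$ off it.

Suppose that $|\log(y/L)|\le CR\sqrt\delta$. Then $S_\rho$ is outside the
band or within $CR\sqrt\delta$ of one of its ends. As $W$ is Lipschitz,
$W(S_\rho)\le CR\sqrt\delta$. By Lemma~\ref{lem:step}(i), prices further than
$CR\sqrt\delta$ from the band contribute negligibly to the integral. The
remaining prices outside the band form two intervals of length
$O(R\sqrt\delta)$. They contribute $O(R\sqrt\delta)$, since the resolvent
density is locally bounded.

By Proposition~\ref{prop:read}, a purchase before $\zeta$ at any other $y$
has probability $O(\sqrt\delta)$. Hence
$\Reg(\tau,\rho)\le\Reg(\tau)+O(R\sqrt\delta)$, and $R=o(\lambda)$.
\end{proof}

\begin{corollary}[the transition]
\label{cor:weak}
Let $L\in\J$ be the only level, with
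$\beta=s\,\delta^{1/4}\sqrt{\log(1/\delta)}$ for a fixed $s>0$. Among
$\delta$-rules that do not depend on $L$, the supremum of
$\int_\J(1-\Reg)\,d\pi$ converges to
\[
\exp\Bigl(-\frac{\sqrt{m^2+2r}}{2I_0\,s^2}\Bigr).
\]
The rule $\hat\tau_h$ with $h=\frac12\lambda+2\log\lambda$ attains this limit
for every $s$. If instead $s\to0$ with $\delta$ the supremum tends to $0$,
and if $s\to\infty$ with $\beta\le\bar\beta$ it tends to $1$.
\end{corollary}

\begin{proof}
For fixed $s$ and small $\delta$ we have
$h_*=\frac12\lambda+\log(s^2\lambda)\le h$. Also $\ell_*\to1/(2I_0s^2)$ by
Lemma~\ref{lem:info}, and $\Phi\to\sqrt{m^2+2r}$. In all cases
$\ell_*\asymp s^{-2}$. Apply Theorem~\ref{thm:main}, with $h=h_*$ for the
last claim.
\end{proof}

The same amount of local time decides whether a support can be shown to
exist. Consider tests of $\PP_\emptyset$ against $\{\PP_L:L\in\J\}$ based on
the observations in a fixed interval $[0,T]$. Resistances are allowed.

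\begin{corollary}[the detection boundary]
\label{cor:test}
In the setting of Theorem~\ref{thm:main} let
$\beta\asymp\delta^{1/4}\sqrt{\log(1/\delta)}$ and $0<\eta<1$.
\begin{enumerate}
\item[(a)] If $h\ge h_*$ and $h/h_*\to1$, the test that rejects on
  $\{\hat\tau_h\le T\}$ has size $o(1)$. Its power at $L$ is at least
  $\PP_L(\ell_T>(1+\eta)\ell_*)-o(1)$.
\item[(b)] Every test of size $o(1)$ has $\pi$-average power at most
  $\int_\J\PP_L(\ell_T>(1-\eta)\ell_*)\,d\pi+o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Proposition~\ref{prop:read}(i) the size is
$O(\sqrt\delta/\beta^2)=O(1/\lambda)$. By part (ii) of that proposition and
Markov's inequality,
\[
e^{-rT}\,\PP_L\bigl(\hat\tau_h>T,\ \ell_T>(1+\eta)\ell_*\bigr)
\le\PP_L\bigl(\ell_{\tau'\wedge\zeta}>(1+\eta)\ell_*\bigr)\to0 .
\]
(b) Apply Lemma~\ref{lem:hidden} with $\J'=\J$, $\theta=1-\eta$,
$\tau=\delta\lfloor T/\delta\rfloor$ and $E$ the rejection region. Here
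$\lambda\sqrt\delta\,e^{\theta'h_*}\to0$, and $\Q_\emptyset(E)\to0$ by
\eqref{eq:holder}. Let $K\to\infty$ and return to $\PP_L$ by
\eqref{eq:holder}.
\end{proof}

\section{Several supports}
\label{sec:many}

With several supports, the informed buyer passes over a support if another is
worth more after discounting \cite[Cor.~5.1]{Entry}. The uninformed buyer
cannot make this comparison with a support that the price has not yet
visited. In this section no parameter depends on $\delta$.

\begin{theorem}[the guarantee with $k$ supports]
\label{thm:many}
Fix $\mu,\sigma,r,x$ and an integer $k\ge1$.
\begin{enumerate}
\item[(a)] There are $\delta$-rules, using only $k$, $\delta$ and the data,
  such that $\liminf_{\delta\to0}(1-\Reg)\ge1/k$ for every configuration with
  $x\notin Z$ and between $1$ and $k$ supports.
\item[(b)] For each $\eta>0$ there are $k$ such configurations with the
  following property. For every $\delta$, each $\delta$-rule has
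  $1-\Reg\le1/k+\eta$ in at least one of them. The same holds for randomised
  stopping times of the continuously observed path.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Run the scores with $h=\lambda$. Call a step a \emph{discovery} if it
confirms a candidate at logarithmic distance more than $\delta^{1/4}$ from
all candidates confirmed at earlier steps. Draw $i$ uniformly from
$\{1,\dots,k\}$ and buy at the $i$th discovery.

Apply Proposition~\ref{prop:read} to each support $z$ in turn, and let
$\tau'_z$ be the time defined there. Outside an event of probability $o(1)$,
the discoveries before $\zeta$ are exactly the times $\tau'_z<\zeta$, these
times are distinct, and $S_{\tau'_z}=z+o(1)$. Moreover
\[
\PP(\tau_z<\zeta\le\tau'_z)\le\PP(\tau_z<\zeta,\ \ell^z_\zeta\le2\ell_*)
+\PP(\ell^z_{\tau'_z\wedge\zeta}>2\ell_*)\to0,
\]
where $\ell_*\to0$ is computed from $\beta_z$. Since $W$ is bounded and
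continuous, the expected reward is at least
\[
\frac1k\sum_{z:\,\beta_z>0}W(z)\,\E_x[e^{-r\tau_z}]-o(1).
\]
The sum is at least $u(x)$, because by Theorem~\ref{thm:known} the optimal
purchase takes place at the first visit to some support.

(b) Fix $d>0$ and let $z_i:=xe^{-id}$ for $1\le i\le k+1$. For small $s>0$
put $\beta_k:=s$ and $\beta_{i-1}:=\beta_i^3$. Configuration $i\le k$ has
supports $z_1,\dots,z_i$, with strengths $\beta_1,\dots,\beta_i$, and no
other level. Denote its expectation, premium and entry value by $\E^i$, $W_i$
and $u_i$. Limits below are for $s\to0$, and constants may depend on $k$ and
$d$.

The analogue of \eqref{eq:gain} with several supports gives $W_i\le Cs$. The
argument for Lemma~\ref{lem:shape}(iv) then shows that each band contains
just one support $z_j$, and lies in
$B_j:=\{y:|\log(y/z_j)|\le C\sqrt s\}$. On that band $W_i\le W_i(z_j)$, by
equality in \eqref{eq:dpp}. As in Lemma~\ref{lem:shape}(i),
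$c\beta_j^2\le W_i(z_j)\le C\beta_j$. So $W_i(z_j)=o(W_i(z_i))$ for $j<i$.

Let $\varphi$ be the function $\varphi_r$ of configuration $k$.
Configurations $i$ and $k$ have the same law up to $\tau_{z_{i+1}}$. Hence
$\E^i[e^{-r\tau_{z_j}}]=\varphi(x)/\varphi(z_j)$ for $j\le i+1$, and
$u_i(x)\ge W_i(z_i)\varphi(x)/\varphi(z_i)$. Let $\tau$ be any randomised
stopping time of the path, with regret $\Reg_i$ in configuration $i$.
Splitting according to whether $\tau<\tau_{z_{i+1}}$, we get
\[
1-\Reg_i\le\frac{\varphi(z_i)}{\varphi(x)}\,\E^k\bigl[e^{-r\tau};\,S_\tau\in B_i\bigr]
+\frac{\varphi(z_i)}{\varphi(z_{i+1})}+o(1),
\]
uniformly in $\tau$. As $s\to0$, $\varphi(y)/\varphi(x)\to(y/x)^{-\alpha}$
locally uniformly, where $\alpha:=(m+\sqrt{m^2+2r})/\sigma>0$. In particular
$\varphi(z_i)\le(1+o(1))\varphi$ on $B_i$. The sets $B_i$ are disjoint, and
$e^{-rt}\varphi(S_t)$ is a positive supermartingale in configuration $k$.
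Therefore
\[
\sum_{i=1}^k(1-\Reg_i)\le1+ke^{-\alpha d}+o(1).
\]
Choose $d$ large and then $s$ small.
\end{proof}

\section{Conclusion}
\label{sec:disc}

A single support need not be known in advance. It can be found on the path on
which it is traded, and the first-order optimal rule is to wait until the
local time at it reaches $\ell_*$. For a fixed strength this requires no
parameter of the model, and it costs the fraction
$\Phi\sqrt\delta\log(1/\delta)/I(\beta)$ of the value. For weak supports the
same amount of local time marks the boundary of statistical detection. With
up to $k$ supports the obstacle is the unexplored part of the chart, and
finer sampling cannot raise the guarantee above $1/k$.

\paragraph{Open directions.}
\begin{enumerate}
\item[(i)] Learning the sale. Corollary~\ref{cor:round} assumes a known
  strength and no resistance. We have not determined the further cost of
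  estimating the band while the share is held.
\item[(ii)] Several supports under a prior. Theorem~\ref{thm:many} concerns
  the worst case, and a prior on the configuration may allow much more.
\item[(iii)] Observation noise and stochastic volatility, neither of which is
  covered by Proposition~\ref{prop:read}.
\end{enumerate}

\end{document}
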